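\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pe}[1]{P_{e_{#1}^\perp}}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\begin{center}
{\bf\LARGE Sharp quadratic dual Loomis-Whitney\\[4pt] inequalities for intrinsic volumes}

\vspace*{.25in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find the best lower bound on the $m$-th intrinsic volume of a compact convex set in $\real^n$ in terms of the sum of the squares of the $m$-th intrinsic volumes of its projections on the coordinate hyperplanes, or of its maximal slices parallel to them. For $1\le m\le n-2$, the only extremal sets of dimension at least $m$ are the translates of regular coordinate cross-polytopes. This extends a surface area inequality of Betke and McMullen to all lower intrinsic volumes, and it is stronger than the linear inequality that they conjectured. In the second part, we ask whether an arbitrary coordinate cross-polytope has the least $m$-th intrinsic volume among convex sets whose $n$ projections are each at least as large as its own. We prove that it does when $m=n-2$, and that it need not when $2\le m\le n-3$.
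\end{abstract}

\section{Introduction}

Geometric tomography \cite{Gar} studies what the slices and shadows of a set reveal about the set itself. For a compact convex set $K\subseteq\real^n$, the basic measures of size are the intrinsic volumes $V_1(K),\dots,V_n(K)$. Here $V_n$ is the volume, $2V_{n-1}$ is the surface area, and $V_1$ is proportional to the mean width. The Loomis-Whitney inequality \cite{LW} bounds the volume from above using the projections on the coordinate hyperplanes, and Meyer's dual inequality \cite{Mey} bounds it from below using slices. Hao and Jog \cite{HJ} derived lower bounds on volume and surface area from slices by information theoretic arguments. For convex sets and coordinate directions, their surface area bound also follows from a sharp quadratic inequality that goes back to Betke and McMullen \cite{BM} (see \cite[Theorem 3.5]{CGG}):
\begin{equation}\label{eq:BM}
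V_{n-1}(K)^2\ge\sum_{i=1}^n V_{n-1}(\Pe{i}K)^2 .
\end{equation}
Every coordinate cross-polytope gives equality in \eqref{eq:BM}.

Campi, Gardner and Gronchi \cite{CGG} looked for a version of \eqref{eq:BM} for the other intrinsic volumes. The obvious candidate is
\begin{equation}\label{eq:guess}
V_m(K)^2\ge\frac1{n-m}\sum_{i=1}^nV_m(\Pe{i}K)^2 .
\end{equation}
They proved \eqref{eq:guess} for zonoids, but showed that it is false for general $K$ when $n=3$ and $m=1$. For the weaker problem of bounding $V_m(K)$ by the sum of the $V_m(\Pe{i}K)$, Betke and McMullen \cite[Conjecture 3(b)]{BM} had conjectured in 1983 that the regular cross-polytope is extremal. This was confirmed in \cite{CGG} for $m=1$. The proof starts by averaging $K$ over the symmetries of the cube, which is possible because both $V_1$ and the inequality are linear. As far as we know, the correct constant in \eqref{eq:guess} has not been found for any $m\le n-2$.

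In this paper we find it for all $m$ and $n$. A quadratic bound amounts to a family of weighted linear bounds, one for each unit vector of weights, and these have no symmetry to exploit. We treat them by writing $V_m(K)$ as the Gaussian integral of a function of $n$ variables with simple monotonicity properties. Let $C_n=\conv\{\pm e_1,\dots,\pm e_n\}$. We prove the following results:
\begin{itemize}
\item \emph{The sharp quadratic bound:} Theorem \ref{thm:main} states that for every compact convex $K\subseteq\real^n$ and $1\le m\le n-1$,
\begin{equation}\label{eq:main}
V_m(K)^2\ge\frac{V_m(C_n)^2}{n\,V_m(C_{n-1})^2}\sum_{i=1}^nV_m(\Pe{i}K)^2 .
\end{equation}
When $m\le n-2$ and $\dim K\ge m$, equality holds only for homothets of $C_n$. For example, the constant $1/2$ in \eqref{eq:guess} must be replaced by $4/9$ when $n=4$ and $m=2$. As consequences we get sharp bounds in terms of maximal slices, and in terms of projections on coordinate subspaces of any dimension $d\ge m$. The linear inequality conjectured in \cite{BM} follows by Cauchy-Schwarz.

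\item \emph{Prescribed projections:} By \eqref{eq:BM}, every coordinate cross-polytope minimizes surface area among convex sets with the same $n$ projection volumes. Theorem \ref{thm:codim2} proves the analogous statement for $V_{n-2}$, through an explicit family of weighted inequalities. Theorem \ref{thm:fail} shows that the analogous statement is false whenever $2\le m\le n-3$. In that range, therefore, one cannot prove \eqref{eq:main} by comparing $K$ with a cross-polytope that has the same data. The case $m=1$, $n\ge4$ of this second question is left open.
\end{itemize}

Section \ref{sec:quad} contains the quadratic bound and Section \ref{sec:presc} the results on prescribed projections. Section \ref{sec:end} lists some open problems. The proofs of four technical lemmas are in the appendices.

\paragraph{Notation:} We write $[n]=\{1,\dots,n\}$, and $k=n-m$ throughout. The orthogonal projection on a subspace $E$ is $P_E$, and $P_S$ is the projection on the span of $\{e_i:i\in S\}$. For $x\in\real^n$, let $D_x$ be the diagonal matrix with diagonal $x$, and let $x^{(j)}$ be $x$ with its $j$-th entry replaced by $0$. A \emph{coordinate cross-polytope} is a set $D_bC_n$ with $b\in(0,\infty)^n$. The indicator vector of $S$ is $\one_S$, and $\one=\one_{[n]}$. The letter $J$ denotes a $k$-element subset of $[n]$, and $I$ denotes its complement. The random vector $X=(X_1,\dots,X_n)$ has independent entries with density $\frac2{\sqrt\pi}e^{-x^2}$ on $(0,\infty)$. We put
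\[
\psi(z)=\mathbb P(X_1^2\le z),\qquad\text{so that}\qquad\psi'(z)=\frac{e^{-z}}{\sqrt{\pi z}} .
\]

\section{Quadratic bounds}\label{sec:quad}

\subsection{Background on mixed volumes}

We use the standard properties of mixed volumes from Schneider \cite[Chapter 5]{Sch}, and write $K[m]$ for $m$ copies of $K$. If $K$ lies in an $m$-dimensional subspace $E$, then
\begin{equation}\label{eq:proj}
\binom nmV(K[m],L[k])=V_m(K)\,V_k(P_{E^\perp}L).
\end{equation}
We need two further results. Shephard's theorem on shadow systems \cite{She} implies that $t\mapsto V(K_t[m],L[k])$ is convex when $K_t=\{p+t\langle p,u\rangle u:p\in K\}$ for a fixed vector $u$. Klain's theorem \cite{Kla} says that a continuous, translation invariant, even valuation that is homogeneous of degree $m$ is determined by its values on $m$-dimensional convex sets. We also record an elementary formula.

\begin{lemma}\label{lem:assign}
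For $b^1,\dots,b^n\in[0,\infty)^n$, we have $V(D_{b^1}C_n,\dots,D_{b^n}C_n)=\frac{2^n}{n!}\max_\sigma\prod_ib^i_{\sigma(i)}$, where $\sigma$ ranges over the permutations of $[n]$.
\end{lemma}
\begin{proof}
For the lower bound, replace the $i$-th set by its axis in the direction $e_{\sigma(i)}$. For the upper bound, we may assume that all entries are positive. Duality for the assignment problem gives positive vectors $\alpha,\beta$ such that $b^i_j\le\alpha_i\beta_j$ and $\prod_i\alpha_i\beta_i$ equals the maximum. Now use $D_{b^i}C_n\subseteq\alpha_iD_\beta C_n$.
\end{proof}

\subsection{Gaussian integral form of the intrinsic volumes}

For a compact convex set $K$ and $x\in[0,\infty)^n$, define
\[
H_K(x)=\frac{n!}{2^n}\,V(D_xK[m],C_n[k]).
\]
If all $x_i$ are positive, then
\begin{equation}\label{eq:inverse}
H_K(x)=\frac{n!}{2^n}\,x_1\cdots x_n\,V(K[m],D_x^{-1}C_n[k]).
\end{equation}
Tsirelson \cite{Tsi} expressed $V_m(K)$ through the image of $K$ under an $m\times n$ Gaussian matrix. The next formula uses a diagonal Gaussian matrix instead. For cross-polytopes, related formulas involving order statistics appear in \cite{KZ}. The sum over facets in the proof is a standard device for random polytopes; see for instance \cite{KMTT}.

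\begin{theorem}\label{thm:rep}
For every compact convex $K\subseteq\real^n$ and $1\le m\le n-1$,
\[
V_m(K)=\frac{(2\sqrt\pi)^m}{m!}\,\E H_K(X)\qquad\text{and}\qquad V_m(\Pe{j}K)=\frac{(2\sqrt\pi)^m}{m!}\,\E H_K(X^{(j)}).
\]
\end{theorem}
\begin{proof}
The second formula is the first one applied to $\Pe{j}K$. Both sides of the first formula satisfy the hypotheses of Klain's theorem, so we may assume that $K$ lies in an $m$-dimensional subspace $E$. Let $R_1,\dots,R_n$ be independent with density $2xe^{-x^2}$ on $(0,\infty)$. Put $u_j=P_{E^\perp}e_j$ and $Z=\conv\{\pm u_j/R_j:j\in[n]\}$. By \eqref{eq:inverse} and \eqref{eq:proj},
\[
\E H_K(X)=\frac{n!}{(2\sqrt\pi)^n}\,\E V(K[m],D_R^{-1}C_n[k])=\frac{m!\,k!}{(2\sqrt\pi)^n}\,V_m(K)\,\E V_k(Z).
\]
It remains to show that $\E V_k(Z)=(2\sqrt\pi)^k/k!$.

Let $d_J=|\det(u_j:j\in J)|$, computed in $E^\perp$. Given $J$ with $d_J>0$ and signs $(\epsilon_j)_{j\in J}$, let $y\in E^\perp$ solve $\langle y,u_j\rangle=\epsilon_jR_j$ for $j\in J$. Almost surely $|\langle y,u_i\rangle|\ne R_i$ for all $i\in I$. Hence the facets of $Z$ correspond to the pairs $(J,\epsilon)$ for which $|\langle y,u_i\rangle|<R_i$ for all $i\in I$. Given $(R_j)_{j\in J}$, this event has probability $\prod_{i\in I}e^{-\langle y,u_i\rangle^2}$, and the cone over the facet has volume $d_J/(k!\prod_{j\in J}R_j)$. We sum over the signs and change variables to $y$, with Jacobian $d_J$. Since $\sum_{i\in[n]}\langle y,u_i\rangle^2=|y|^2$, this gives
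\[
\E V_k(Z)=\frac{2^k}{k!}\sum_Jd_J^2\int_{E^\perp}e^{-|y|^2}dy=\frac{(2\sqrt\pi)^k}{k!},
\]
where $\sum_Jd_J^2=1$ by the Cauchy-Binet formula.
\end{proof}

Our inequalities depend on only three properties of $H_K$.

\begin{definition}
For $n\ge k\ge1$, let $\cH_{n,k}$ be the set of continuous functions $H:[0,\infty)^n\to[0,\infty)$, not identically zero, such that:
\begin{enumerate}
\item[(H1)] $H$ is nondecreasing in each variable;
\item[(H2)] $H(x)/x_i$ is nonincreasing in $x_i>0$, for each $i$;
\item[(H3)] $H(cx)\ge c^{n-k}H(x)$ for all $c\ge1$.
\end{enumerate}
For $H\in\cH_{n,k}$, define $w_j=w_j(H)=\E H(X^{(j)})/\E H(X)\in[0,1]$.
\end{definition}

The expectations are finite because $H(x)\le H(\one)\prod_i\max(1,x_i)$.

\begin{lemma}\label{lem:class}
If $\dim K\ge m$, then $H_K\in\cH_{n,k}$ and $w_j(H_K)=V_m(\Pe{j}K)/V_m(K)$.
\end{lemma}
\begin{proof}
As a function of $x_i\in\real$, the mixed volume defining $H_K$ is convex by Shephard's theorem, and even by the symmetry of $C_n$. This gives (H1). Property (H2) follows from \eqref{eq:inverse} and the monotonicity of mixed volumes, and (H3) holds with equality. The remaining claims follow from Theorem \ref{thm:rep}.
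\end{proof}

\subsection{Weighted bounds via sectors}

Fix $\lambda\in(0,\infty)^n$, and write $y_i=x_i/\sqrt{\lambda_i}$ and $\lambda_I=\sum_{i\in I}\lambda_i$. Let $M_\lambda(x)$ be the product of the $m$ largest of the $y_i$. By Lemma \ref{lem:assign},
\begin{equation}\label{eq:M}
M_\lambda=H_C\qquad\text{for}\qquad C=\conv\{\pm e_i/\sqrt{\lambda_i}:i\in[n]\}.
\end{equation}
We divide the orthant into the \emph{sectors} $\Omega_J=\{x:\max_{j\in J}y_j<\min_{i\in I}y_i\}$. Almost surely, $X$ lies in exactly one sector, and $X^{(j)}$ lies in exactly one sector, whose index set $J$ contains $j$. Define
\[
\psi_j(s)=\psi(\lambda_js),\qquad\tau_J(s)=e^{-\lambda_Is}\prod_{j\in J}\psi_j(s),\qquad r_{J,j}=\frac{\int_0^\infty\tau_J/\psi_j\,ds}{\int_0^\infty\tau_J\,ds}\quad(j\in J).
\]
We will use the following facts about $\psi$.

\begin{lemma}[Proof in Appendix \ref{app:psi}]\label{lem:psi}
Let $\chi(z)=z\psi'(z)/\psi(z)$ and $f(z)=\sqrt z/\psi(z)$ for $z>0$.
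\begin{enumerate}
\item[(a)] The function $\chi$ is convex, and $-1<\chi'<0$.
\item[(b)] We have $f'>0$, and $f(z)\le f(y)+f'(y)\left(z-y+\frac1{11}(\sqrt z-\sqrt y)^2\right)$ for all $y,z>0$.
\end{enumerate}
\end{lemma}

The next theorem reduces a weighted inequality on all of $\cH_{n,k}$ to one numerical inequality for each sector.

\begin{theorem}\label{thm:weighted}
Let $n>k$ and $\sum_i\lambda_i=1$. Suppose that $a_j\ge\lambda_j$ for all $j$, and that
\begin{equation}\label{eq:sector}
\sum_{j\in J}a_jr_{J,j}\le1\qquad\text{for all }J.
\end{equation}
Then $\sum_ja_jw_j(H)\le1$ for every $H\in\cH_{n,k}$. If equality holds, then $H(x)=H(P_Ix)$ on the closure of $\Omega_J$, for every $J$.
\end{theorem}
\begin{proof}
Fix $J$ and write $\tau=\tau_J$. We compare the contributions of $\Omega_J$ to $\E H(X)$ and to $\sum_ja_j\E H(X^{(j)})$.

\emph{Step 1: Reduction to one variable.} On $\Omega_J$ we have $M_\lambda=\prod_{i\in I}y_i$. When the law of $X$ is reweighted by this product, the variables $y_i^2$ with $i\in I$ become independent exponentials with rates $\lambda_i$. Their minimum $s$ is exponential with rate $\lambda_I$, and is independent of the vector $\xi=(y_i^2-s)_{i\in I}$. For $s>0$ and $v\in[0,1]^J$, let $G(s,v)$ be the expectation over $\xi$ of $H/M_\lambda$ at the point given by
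\[
y_i=\sqrt{s+\xi_i}\quad(i\in I),\qquad y_j=\sqrt s\,v_j\quad(j\in J).
\]
By (H1), $G$ is nondecreasing in each $v_j$. It is also nondecreasing in $s$. Indeed, replacing $s$ by $c^2s$ with $c\ge1$ amounts to dilating the point by $c$ and then decreasing its coordinates in $I$. By (H3) and (H2), neither operation decreases $H/M_\lambda$. Properties (H1) and (H2) also give $G(1,v)\le H(\sqrt{\lambda_1},\dots,\sqrt{\lambda_n})$ and $G(c^2s,v)\le c^nG(s,v)$.

Let $\pi_s$ be the product probability measure on $[0,1]^J$ with density proportional to $\exp(-s\sum_{j\in J}\lambda_jv_j^2)$, and put
\[
g(s)=\int G(s,v)\,\pi_s(dv),\qquad g_j(s)=\int G(s,v^{(j)})\,\pi_s(dv)\le g(s).
\]
By the bounds above, $g$ is locally Lipschitz on $(0,\infty)$, bounded near $0$, and of polynomial growth. With $\kappa_J=\lambda_I\prod_{i\in I}(\pi\lambda_i)^{-1/2}$, we have
\begin{equation}\label{eq:masses}
\E[H(X);X\in\Omega_J]=\kappa_J\int_0^\infty\tau g,\qquad\E[H(X^{(j)});X^{(j)}\in\Omega_J]=\kappa_J\int_0^\infty\frac{\tau g_j}{\psi_j}.
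\end{equation}
Since $G$ is nondecreasing in $s$, differentiating only the measure $\pi_s$ gives a lower bound on $g'$. Since $G(s,v^{(j)})$ is independent of $v_j$, and $0\le v_j^2\le1$, we obtain almost everywhere
\begin{equation}\label{eq:gprime}
g'(s)\ge-\sum_{j\in J}\lambda_j\operatorname{Cov}_{\pi_s}\!\big(G(s,v)-G(s,v^{(j)}),\,v_j^2\big)\ge-\sum_{j\in J}\lambda_j\big(g(s)-g_j(s)\big).
\end{equation}

\emph{Step 2: An auxiliary function.} Increasing the $a_j$ only strengthens the claim for this sector, so assume that \eqref{eq:sector} is an equality for our $J$. Then
\[
A(s)=\int_0^s\tau\Big(\sum_{j\in J}\frac{a_j}{\psi_j}-1\Big)
\]
vanishes at $0$ and at $\infty$. We claim that $0\le A\le\tau$. The first inequality holds because the factor in parentheses is decreasing. For the second, $\sum_i\lambda_i=1$ gives
\[
\frac{s\,(A-\tau)'(s)}{\tau(s)}=\sum_{j\in J}\left[\Big(\frac{a_j}{\lambda_j}-1\Big)\frac z{\psi(z)}-\chi(z)\Big(1-\frac{1-\psi(z)}{\psi'(z)}\Big)\right]_{z=\lambda_js}.
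\]
The function $z/\psi(z)$ is increasing, $\chi$ is positive and decreasing, and
\[
\frac{1-\psi(z)}{\psi'(z)}=\int_0^\infty e^{-u}\sqrt{\frac z{z+u}}\,du
\]
is increasing and less than $1$. Hence every bracket is increasing in $s$. So $A-\tau$ first decreases and then increases. As it vanishes at $0$ and at $\infty$, the claim follows.

\emph{Step 3: Integration by parts.} Using \eqref{eq:gprime} and $0\le A\le\tau$,
\begin{align*}
\int_0^\infty\tau g-\sum_{j\in J}a_j\int_0^\infty\frac{\tau g_j}{\psi_j}
&=\int_0^\infty Ag'+\sum_{j\in J}\int_0^\infty\frac{a_j\tau}{\psi_j}(g-g_j)\\
&\ge\sum_{j\in J}\int_0^\infty\tau\Big(\frac{a_j}{\psi_j}-\lambda_j\Big)(g-g_j)\ \ge\ 0 .
\end{align*}
Multiplying by $\kappa_J$ and summing over $J$ proves the inequality. Since $a_j/\psi_j>\lambda_j$, equality forces $g=g_j$ almost everywhere for all $j\in J$. Then $H(x)=H(x^{(j)})$ almost everywhere on $\Omega_J$, and by continuity on its closure. Applying this to each $j\in J$ in turn gives the last statement.
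\end{proof}

\subsection{Procedure to choose the weights}

Fix $k\ge2$. For real $\nu>k$, define
\[
N(\nu)=k\,\frac{\int_0^\infty e^{-(\nu-k)z}\psi(z)^{k-1}dz}{\int_0^\infty e^{-(\nu-k)z}\psi(z)^k\,dz},
\]
and extend $N$ continuously by $N(k)=k$. If all $\lambda_i$ are equal, then $r_{J,j}=N(n)/k$. Applying \eqref{eq:masses} to $H=M_\lambda$, for which $G\equiv1$, and using \eqref{eq:M} and Theorem \ref{thm:rep}, we find that
\begin{equation}\label{eq:const}
N(n)=\frac{n\,V_m(C_{n-1})}{V_m(C_n)}.
\end{equation}

\begin{lemma}[Proof in Appendix \ref{app:N}]\label{lem:N}
For every $k\ge2$, the following hold:
\begin{enumerate}
\item[(a)] $N$ is concave on $[k,\infty)$, and $N(\nu)/\nu$ is nonincreasing;
\item[(b)] $N(\nu)^2/(\nu-\frac{k-1}3)$ is nondecreasing;
\item[(c)] $t\mapsto1/N(t^{-2})$ is convex on $(0,k^{-1/2})$.
\end{enumerate}
\end{lemma}

Condition \eqref{eq:sector} involves the $k$ variables $\lambda_j$, $j\in J$. The next lemma shows that if $a_j$ is an affine function of $\sqrt{\lambda_j}$, it is enough to check the condition when these variables are equal.

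\begin{lemma}\label{lem:diag}
Let $n>k\ge2$. Let $c_1,c_2\ge0$ satisfy $c_1t-c_2\le1/N(t^{-2})$ for $0<t<k^{-1/2}$. If $\sum_i\lambda_i=1$, then the numbers $a_j=c_1\sqrt{\lambda_j}-c_2$ satisfy \eqref{eq:sector}.
\end{lemma}
\begin{proof}
Fix $J$, and write $t_j=\sqrt{\lambda_j}$ and $r_j=r_{J,j}$. All sums and products below are over $j\in J$. Let $\bar t$ and $\bar\lambda$ be the averages of the $t_j$ and of the $\lambda_j$ over $J$. Put
\[
\delta=\bar\lambda-\bar t^{\,2}\ge0,\qquad\mu=\bar\lambda+\delta/5 .
\]
Since $(\sqrt\mu-\bar t)^2\le\mu-\bar t^{\,2}=6\delta/5$, we have
\[
\frac1k\sum\Big(\lambda_j-\mu+\frac1{11}(t_j-\sqrt\mu)^2\Big)\le-\frac\delta5+\frac1{11}\Big(\delta+\frac{6\delta}5\Big)=0 .
\]
Lemma \ref{lem:psi}(b) with $y=\mu s$ now gives $\sum f(\lambda_js)\le kf(\mu s)$; that is,
\[
\sum\frac{t_j}{\psi_j(s)}\le\frac{k\sqrt\mu}{\psi(\mu s)}.
\]
The right side is decreasing in $s$. By Lemma \ref{lem:psi}(a), $\sum\chi(\lambda_js)\ge k\chi(\mu s)$, so $\prod\psi_j(s)/\psi(\mu s)^k$ is nondecreasing in $s$. Thus the mean of the right side under the weight $\tau_J$ is at most its mean under the weight $e^{-\lambda_Is}\psi(\mu s)^k$. This gives
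\[
\sum t_jr_j\le\sqrt\mu\,N(\nu),\qquad\text{where}\quad\nu=k+\frac{\lambda_I}\mu\le\frac1{\bar\lambda}\le\bar t^{\,-2}.
\]
Let $\kappa=(k-1)/3$. We have $\mu\nu=1+k\delta/5$ and $\kappa(\mu-\bar t^{\,2})=2(k-1)\delta/5\ge k\delta/5$. Hence $\mu(\nu-\kappa)\le\bar t^{\,2}(\bar t^{\,-2}-\kappa)$, and Lemma \ref{lem:N}(b) yields $\mu N(\nu)^2\le\bar t^{\,2}N(\bar t^{\,-2})^2$. Therefore
\[
\sum t_jr_j\le\bar t\,N(\bar t^{\,-2}).
\]
Finally, the $r_j$ and the $t_j$ are oppositely ordered, so $\sum t_jr_j\le\bar t\sum r_j$ by Chebyshev's sum inequality. We conclude that
\[
\sum a_jr_j\le\frac{c_1\bar t-c_2}{\bar t}\sum t_jr_j\le\frac{\sum t_jr_j}{\bar t\,N(\bar t^{\,-2})}\le1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:func}
Let $n\ge k\ge2$ and $H\in\cH_{n,k}$. Then
\[
\sum_{j=1}^nw_j(H)^2\le\frac{N(n)^2}n .
\]
If $n>k$ and equality holds, then $H(\one)=H(\one_I)$ for every $I$ with $|I|=n-k$.
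\end{theorem}
\begin{proof}
We fix $k$ and use induction on $n$. The case $n=k$ follows from $w_j\le1$. Let $n>k$, and put
\[
\rho=\frac{N(n)}n,\qquad\eta=\frac{2nN'(n)}{N(n)}-1 .
\]
Lemma \ref{lem:N}(a) gives $\rho\le1$ and $\eta\le1$. Lemma \ref{lem:N}(b) gives $\eta\ge\frac1{3n-1}\ge\frac1{4(n-1)}$, as $n\ge3$. Let $b_j=w_j/\rho\le1/\rho$. We must show that $|b|^2\le n$.

\emph{Case 1: some $b_j$, say $b_n$, is less than $\eta^2$.} Let $\tilde H(x)=\E H(x,X_n)$ for $x\in[0,\infty)^{n-1}$. For $c\ge1$ we have $H(cx,X_n)\ge c^{-1}H(cx,cX_n)\ge c^{n-1-k}H(x,X_n)$. So $\tilde H\in\cH_{n-1,k}$, and $w_j(\tilde H)=w_j(H)$ for $j<n$. By concavity, $N(n-1)\le N(n)-N'(n)=\rho\,(n-1+\frac{1-\eta}2)$. The induction hypothesis now gives
\[
|b|^2<\frac{N(n-1)^2}{(n-1)\rho^2}+\eta^4\le n-\eta+\frac{(1-\eta)^2}{4(n-1)}+\eta^4\le n-\eta+\eta(1-\eta)+\eta^4\le n .
\]

\emph{Case 2: $b$ lies in the box $[\eta^2,1/\rho]^n$.} We first show that every $\alpha$ in this box satisfies
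\begin{equation}\label{eq:alpha}
|\alpha+\eta\one|=(1+\eta)\sqrt n\quad\Longrightarrow\quad\langle\alpha,b\rangle\le n .
\end{equation}
Put
\[
\lambda_j=\frac1n\Big(\frac{\alpha_j+\eta}{1+\eta}\Big)^2,\qquad a_j=\frac{\alpha_j}{n\rho}=\frac{(1+\eta)\sqrt n\sqrt{\lambda_j}-\eta}{N(n)} .
\]
Then $\sum_j\lambda_j=1$. The affine function $t\mapsto((1+\eta)\sqrt n\,t-\eta)/N(n)$ is the tangent of $1/N(t^{-2})$ at $t=n^{-1/2}$. So \eqref{eq:sector} holds by Lemmas \ref{lem:N}(c) and \ref{lem:diag}. Moreover, $a_j-\lambda_j$ is a concave function of $\alpha_j$ that is nonnegative at $\eta^2$ and at $1/\rho$, so $a_j\ge\lambda_j$. Theorem \ref{thm:weighted} now gives \eqref{eq:alpha}.

Suppose that $|b|^2\ge n$. On the segment from $b$ to $(\min(b_j,1))_j$ there is a point $b'$ with $|b'|^2=n$. By the triangle inequality, $|b'+\eta\one|\le(1+\eta)\sqrt n$, with equality only if $b'=\one$. Hence the segment from $b'$ to $\one/\rho$ contains a point $\alpha$ to which \eqref{eq:alpha} applies. Both $\alpha$ and $b$ dominate $b'$ coordinatewise, so
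\[
n\ge\langle\alpha,b\rangle\ge|b'|^2=n .
\]
All entries are positive, so $\alpha=b'=b$, and therefore $b=\one$. This proves that $|b|^2\le n$. It also shows that $|b|^2=n$ forces equality in Theorem \ref{thm:weighted} with all $\lambda_j$ equal. In that case $\one$ lies in the closure of every sector, which gives $H(\one)=H(\one_I)$.
\end{proof}

\subsection{Intrinsic volume bounds using projections and slices}

The following lemma identifies the extremal sets.

\begin{lemma}[Proof in Appendix \ref{app:rigid}]\label{lem:rigid}
Let $1\le m\le n-2$ and $\dim K\ge m$. If $H_K(\one)=H_K(\one_I)$ for every $I$ with $|I|=m$, then $K=cC_n+p$ for some $c>0$ and $p\in\real^n$.
\end{lemma}

We can now prove our main result.

\begin{theorem}\label{thm:main}
Let $K\subseteq\real^n$ be a nonempty compact convex set and let $1\le m\le n-1$. Then
\[
V_m(K)^2\ge\frac{V_m(C_n)^2}{n\,V_m(C_{n-1})^2}\sum_{i=1}^nV_m(\Pe{i}K)^2 .
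\]
For $m\le n-2$, equality holds if and only if $\dim K<m$, or $K=cC_n+p$ for some $c>0$ and $p\in\real^n$.
\end{theorem}
\begin{proof}
For $m=n-1$ this is \eqref{eq:BM}. If $\dim K<m$, both sides vanish. In all other cases, apply Theorem \ref{thm:func} to $H_K$, and use Lemma \ref{lem:class} and \eqref{eq:const}. Homothets of $C_n$ clearly give equality, and Lemma \ref{lem:rigid} gives the converse.
\end{proof}

\begin{corollary}
Let $K$ and $m$ be as in Theorem \ref{thm:main}, and let $S_{\max}(i)=\sup_{t\in\real}V_m(K\cap(e_i^\perp+te_i))$. Then
\[
V_m(K)\ge\frac{V_m(C_n)}{V_m(C_{n-1})}\Big(\frac1n\sum_{i=1}^nS_{\max}(i)^2\Big)^{1/2}\ge\frac{V_m(C_n)}{V_m(C_{n-1})}\prod_{i=1}^nS_{\max}(i)^{1/n}.
\]
For $m\le n-2$, each of these two bounds on $V_m(K)$ is attained by exactly the sets listed in Theorem \ref{thm:main}.
\end{corollary}
\begin{proof}
Every slice parallel to $e_i^\perp$ has a translate inside $\Pe{i}K$. For $C_n$, the central slice equals the projection.
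\end{proof}

\begin{corollary}
Let $K$ and $m$ be as in Theorem \ref{thm:main}. The quantity
\[
\frac1{V_m(C_d)^2}\binom nd^{-1}\sum_{|S|=d}V_m(P_SK)^2
\]
is nondecreasing in $d\in\{m,\dots,n\}$, and it is constant when $K=C_n$.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to each $P_SK$ with $|S|=d+1$, and average over $S$.
\end{proof}

\section{Bounds for prescribed projections}\label{sec:presc}

Theorem \ref{thm:main} uses only the Euclidean norm of the vector of projection sizes. We now use the whole vector.

\begin{definition}
A coordinate cross-polytope $C$ is \emph{$m$-minimal} if $V_m(K)\ge V_m(C)$ for every compact convex $K$ that satisfies $V_m(\Pe{i}K)\ge V_m(\Pe{i}C)$ for all $i\in[n]$.
\end{definition}

By Theorem \ref{thm:main}, $C_n$ is $m$-minimal for all $1\le m\le n-1$. By \eqref{eq:BM}, every coordinate cross-polytope is $(n-1)$-minimal.

\subsection{Codimension two}

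\begin{theorem}\label{thm:codim2}
Let $n\ge3$, and let $\theta_1,\dots,\theta_n\in(0,\pi/2)$ satisfy $\sum_j\sin^2\theta_j=1$. For every compact convex $K\subseteq\real^n$,
\[
V_{n-2}(K)\ge\frac2\pi\sum_{j=1}^n\theta_j\,V_{n-2}(\Pe{j}K),
\]
with equality for $K=\conv\{\pm e_j/\sin\theta_j:j\in[n]\}$. In particular, every coordinate cross-polytope is $(n-2)$-minimal.
\end{theorem}
\begin{proof}
We may assume that $\dim K\ge n-2$. Let $H=H_K$, $\lambda_j=\sin^2\theta_j$, and $S_j=\min_{i\ne j}X_i^2/\lambda_i$. Almost surely, exactly one of the events $\{X_j^2<\lambda_jS_j\}$ occurs. So (H1) gives
\[
\E H(X)\ge\sum_j\E\big[H(X^{(j)})\,\psi(\lambda_jS_j)\big].
\]
Fix $j$, and reweight the law of $X^{(j)}$ by $M_\lambda$. Under the new law, $S_j$ has density proportional to $s^{-1/2}e^{-(1-\lambda_j)s}$, and it is independent of the differences $(X_i^2/\lambda_i-S_j)_{i\ne j}$. In particular, the mean of $\psi(\lambda_jS_j)$ under this law is
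\[
\mathbb P\Big(X_2^2\le\frac{\lambda_j}{1-\lambda_j}X_1^2\Big)=\frac{2\theta_j}\pi .
\]
When the differences are fixed, $H/M_\lambda$ is nondecreasing in $S_j$, as in Step 1 of the proof of Theorem \ref{thm:weighted}. Two nondecreasing functions of $S_j$ are nonnegatively correlated, so
\[
\E\big[H(X^{(j)})\,\psi(\lambda_jS_j)\big]\ge\frac{2\theta_j}\pi\,\E H(X^{(j)}).
\]
Both inequalities are equalities when $H=M_\lambda$. Theorem \ref{thm:rep} and \eqref{eq:M} complete the proof, since every coordinate cross-polytope is a dilate of one of the stated form.
\end{proof}

Taking all $\theta_j$ equal shows that for $m=n-2$, the constant in Theorem \ref{thm:main} is $\frac{4n}{\pi^2}\arcsin^2(n^{-1/2})$.

\subsection{Higher codimension}

Let $C$ be as in \eqref{eq:M}. We will show that if $C$ is $m$-minimal, then the linear system
\begin{equation}\label{eq:system}
\sum_{j\in J}a_jr_{J,j}=1\qquad\text{for all }J
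\end{equation}
has a solution $a\in\real^n$. This is a system of $\binom nk$ equations in $n$ unknowns.

\begin{lemma}[Proof in Appendix \ref{app:example}]\label{lem:example}
Let $2\le m\le n-3$, and let $\lambda$ be proportional to $(1,1,\epsilon^2,\dots,\epsilon^2)$. For all sufficiently small $\epsilon>0$, the system \eqref{eq:system} has no solution.
\end{lemma}

A set is \emph{unconditional} if it is symmetric in every coordinate hyperplane. For convex sets of this kind, the projections equal the central slices, so the next result applies to slices as well.

\begin{theorem}\label{thm:fail}
Let $2\le m\le n-3$, and let $C=\conv\{\pm\epsilon e_1,\pm\epsilon e_2,\pm e_3,\dots,\pm e_n\}$ with $\epsilon>0$ sufficiently small. Then there is an unconditional convex body $K$ such that
\[
V_m(K)<V_m(C)\qquad\text{and}\qquad V_m(\Pe{i}K)>V_m(\Pe{i}C)\quad\text{for all }i\in[n].
\]
\end{theorem}
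\begin{proof}
Suppose that there is no such $K$, and choose $\lambda$ so that \eqref{eq:M} holds. For an unconditional convex body $L$, put
\[
H_{C,L}(x)=\frac{n!}{2^n}V(D_xC[m-1],D_xL,C_n[k]).
\]
Let $\Phi(L)\in\real^{n+1}$ have entries $\Phi_0(L)=\E H_{C,L}(X)$ and $\Phi_j(L)=\E H_{C,L}(X^{(j)})$. For $c\in\real$, consider the bodies $K_t=(1-ct)C+tL$ with small $t\ge0$. By Theorem \ref{thm:rep}, the derivative at $t=0$ of the vector $(V_m(K_t),V_m(\Pe{1}K_t),\dots,V_m(\Pe{n}K_t))$ is a positive multiple of $\Phi(L)-c\,\Phi(C)$. These vectors form a convex cone. By our assumption, this cone misses the open set $\{u:u_0<0,\ u_1,\dots,u_n>0\}$. Separating the two sets gives $a_0,\dots,a_n\ge0$, not all zero, such that
\[
\Lambda(L):=a_0\Phi_0(L)-\sum_{j=1}^na_j\Phi_j(L)\ge0\quad\text{for all }L,\qquad\Lambda(C)=0 .
\]

Fix $J$, and let $L_t$ be obtained from $C$ by multiplying the axes indexed by $I$ by $1-t$. By Lemma \ref{lem:assign},
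\[
H_{C,L_t}(x)=\max\Big\{(1-t)\prod_{i\in I}y_i,\ \max_{|I'|=m,\,I'\ne I}\ \prod_{i\in I'}y_i\Big\}.
\]
Thus $(M_\lambda-H_{C,L_t})/t$ lies between $0$ and $M_\lambda$. As $t\downarrow0$, it tends to $M_\lambda$ on $\Omega_J$ and to $0$ on the other sectors. From $\Lambda(L_t)\ge\Lambda(C)$ we get
\[
a_0\,\E[M_\lambda(X);X\in\Omega_J]-\sum_{j\in J}a_j\,\E[M_\lambda(X^{(j)});X^{(j)}\in\Omega_J]\le0 .
\]
The sum of the left sides over $J$ is $\Lambda(C)=0$, so each of them vanishes. By \eqref{eq:masses}, this means that $\sum_{j\in J}a_jr_{J,j}=a_0$ for all $J$. Hence $a_0>0$, and dividing by $a_0$ gives a solution of \eqref{eq:system}. This contradicts Lemma \ref{lem:example}.
\end{proof}

\section{Conclusion}\label{sec:end}

We have extended the quadratic inequality \eqref{eq:BM} to all lower intrinsic volumes, with the best constant and all cases of equality. Theorem \ref{thm:rep} turns projecting a convex set into setting one variable of a function to zero, and the inequality then follows from three monotonicity properties of that function. When the $n$ projection sizes are prescribed separately, coordinate cross-polytopes are minimal for $m\ge n-2$, but not always for $2\le m\le n-3$.

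Several questions remain. We do not know whether every coordinate cross-polytope is $1$-minimal when $n\ge4$, nor what the minimizers look like in the range of Theorem \ref{thm:fail}. It is also natural to replace the coordinate directions by directions that satisfy John's condition, as is done for volume in \cite{Ball,HJ}. We do not know whether the constant in Theorem \ref{thm:main} remains valid in that setting.

\appendix

\section{Proof of Lemma \ref{lem:psi}}\label{app:psi}

For $i=0,1,2$, and with $(-1)!!=1$, define
\[
F_i(z)=\frac1{(2i-1)!!}\int_0^1v^{2i}e^{z(1-v^2)}dv=\sum_{r\ge0}\frac{(2z)^r}{(2r+2i+1)!!}.
\]
Then $\psi(z)=2\sqrt{z/\pi}\,e^{-z}F_0(z)$. So $\chi=1/(2F_0)$, and $f(z)=\frac{\sqrt\pi}2\big(\int_0^1e^{-zv^2}dv\big)^{-1}$.

(a) We have $F_0\ge1$ and $0<F_0''\le F_0'\le F_0$, which gives $-1<\chi'<0$. Since $F_0$ is log-convex, $F_0'/F_0\ge F_0'(0)=2/3$. Therefore $2F_0'^2\ge F_0F_0''$, so $\chi$ is convex.

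(b) Clearly $f'>0$. Using $F_0=1+2zF_1$ and $F_1=\frac13+2zF_2$, we get
\[
\frac{f''}{f'}=\frac{2F_1}{F_0}-\frac{3F_2}{F_1}=\frac{F_1-3F_2-F_1^2}{F_0F_1}.
\]
The coefficient of $(2z)^r/(2r+3)!!$ in the numerator is
\[
1-\frac3{2r+5}-\sum_{i=0}^r\frac{(2r+3)!!}{(2i+3)!!\,(2r-2i+3)!!}.
\]
It equals $1/15$ for $r=0$ and $-2/21$ for $r=1$. For $r\ge2$ it is negative, because the terms with $i=0,1,r$ already add up to $\frac23+\frac{2r+3}{15}>1$. So the numerator is at most $\frac1{45}(1-\frac47z)$. As $F_0F_1\ge\frac13$, it follows that $f''/f'\le\frac1{15}(1-\frac47z)_+$.

For $0<y\le z$, we have
\[
\int_y^z\Big(1-\frac47u\Big)_+du\le\frac78\cdot\frac{z-y}{z+y}.
\]
Indeed, for $z\le7/4$ the integral is $(z-y)(1-\frac27(z+y))$, and $s(1-\frac27s)\le\frac78$ for all $s$. Beyond $7/4$, the left side is constant in $z$ and the right side increases. With $\theta=\sqrt{y/z}$, we obtain
\[
\log\frac{f'(z)}{f'(y)}\le\frac7{120}\cdot\frac{1-\theta^2}{1+\theta^2}\le\frac{1-\theta}{12}\le\log\Big(1+\frac{1-\theta}{11}\Big),
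\]
where we used $(1+\theta)/(1+\theta^2)\le5/4$. Thus $f'(z)/f'(y)\le1+\frac1{11}(1-\sqrt{y/z})$ for $z\ge y$. For $z\le y$, the same bound with $y$ and $z$ exchanged gives
\[
\frac{f'(z)}{f'(y)}\ge1-\frac{1-\sqrt{z/y}}{11}\ge1+\frac{1-\sqrt{y/z}}{11}.
\]
Integrating these two inequalities in $z$, starting from $z=y$, proves (b).

\section{Proof of Lemma \ref{lem:N}}\label{app:N}

We use two standard facts from the theory of total positivity \cite{Kar}. Let $\E_\nu$ denote expectation under a density $\varphi_\nu$ on $(0,\infty)$ that is proportional to $e^{-\nu z}$ times a fixed positive function. Let $W$ be bounded and continuous.
\begin{enumerate}
\item[(T1)] If $W$ is nondecreasing, then $\E_\nu W$ is nonincreasing in $\nu$. If $W$ is strictly increasing, then $\E_\nu W$ is strictly decreasing.
\item[(T2)] If $W$ is strictly increasing and $U$ is a bounded concave function of $W$, then $\E_\nu U$ is a concave function of $\E_\nu W$.
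\end{enumerate}
To see (T2), let $\nu_1<\nu_2<\nu_3$, and choose $\theta\in(0,1)$ so that $\Delta=\theta\varphi_{\nu_1}+(1-\theta)\varphi_{\nu_3}-\varphi_{\nu_2}$ is orthogonal to $W$. It is also orthogonal to constants, and $\Delta/\varphi_{\nu_2}$ is strictly convex. So $\Delta$ has sign pattern $+,-,+$. Subtracting from $U$ the affine function of $W$ that agrees with it at the two sign changes shows that $\int U\Delta\le0$.

Define
\[
q=\frac1{\psi+\psi'},\qquad p=\psi q,\qquad h=\frac p{2z}=\frac1{2(z+\chi)}.
\]
From $(\psi+\psi')'=-\psi'/(2z)$ we get $q'=q^2\psi'/(2z)$ and $p'=(1-p)(1+h)$. Thus $p$ and $q$ increase from $0$ to $1$. By Lemma \ref{lem:psi}(a), $h$ is decreasing.

\emph{Proof of (a).} Take $\varphi_\nu$ proportional to $e^{-(\nu-k)z}\psi^{k-1}(\psi+\psi')$. Integration by parts gives $\E_\nu p=k/\nu$, and hence $\E_\nu q=N(\nu)/\nu$. The ratio $p'/q'=\psi+2z(\psi+\psi')$ has derivative $2(\psi+\psi')>0$, so $q$ is a concave function of $p$. By (T1) and (T2), $N(\nu)/\nu$ is a nondecreasing concave function of $1/\nu$. This implies (a).

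For the other two parts, take $\varphi_\nu$ proportional to $e^{-(\nu-k)z}\psi^{k-1}$, so that $\E_\nu\psi=k/N(\nu)$. For $\gamma>0$, the function $\ell(z)=\log\psi(z)+\gamma z$ increases from $-\infty$ to $\infty$. Given $\omega>0$, define $y=y(z)$ by $\ell(z)-\ell(y)=\omega$, and put $u=z-y$. Let $U_\gamma(z)$ be the expectation of $\psi(u)$ when $\omega$ is exponential with rate $k-1$. Then
\[
U_\gamma(z)=\int_0^z\psi'(t)\,\mathbb P(u>t)\,dt=\int_0^z\psi'(t)\,e^{-(k-1)\gamma t}\,\frac{\psi(z-t)^{k-1}}{\psi(z)^{k-1}}\,dt .
\]
So $U_\gamma\psi^{k-1}$ is a convolution, and taking Laplace transforms gives
\begin{equation}\label{eq:U}
\E_\nu U_\gamma=\big(\nu-(k-1)(1-\gamma)\big)^{-1/2}.
\end{equation}

\emph{Proof of (b).} Take $\gamma=2/3$, and let $\Theta=1+\gamma\psi/\psi'$. For fixed $\omega$ we have $du/dz=1-\ell'(z)/\ell'(y)$, which gives
\[
\frac d{dz}\log\frac{\psi(u)}{\psi(z)}=\frac{\gamma\,\big(\Theta(y+u)-\Theta(y)\Theta(u)\big)}{(\Theta(u)-1)(\Theta(z)-1)\,\Theta(y)}.
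\]
Since $\psi/\psi'=2zF_0$, we can write $\Theta(z)=\sum_rc_rz^r/r!$ with $c_0=1$, $c_1=4/3$, and $c_{r+1}/c_r=(2r+2)/(2r+1)$ for $r\ge1$. The successive ratios $\frac43,\frac43,\frac65,\dots$ are nonincreasing, so $c_{r+r'}\le c_rc_{r'}$. Hence $\Theta(y+u)\le\Theta(y)\Theta(u)$, and $U_\gamma/\psi$ is nonincreasing. By (T1), applied to the densities proportional to $\psi\varphi_\nu$, the ratio $\E_\nu U_\gamma/\E_\nu\psi$ is nondecreasing in $\nu$. By \eqref{eq:U}, this is (b).

\emph{Proof of (c).} Take $\gamma=1$, so that $\ell'=1/p$. We claim that for fixed $\omega$, $\psi(u)$ is a concave function of $\psi(z)$. Let the subscripts $1$ and $2$ denote values at $y$ and at $z$. Then $dy/dz=p_1/p_2$, and the slope of $\psi(u)$ with respect to $\psi(z)$ is
\[
\sigma=e^y\sqrt{z/u}\,(1-p_1/p_2)>0 .
\]
Differentiating,
\[
p_2\frac d{dz}\log\sigma=p_1+\Big(\frac{p_2}{2z}-\frac{p_2-p_1}{2u}\Big)+p_1\frac{p_2'-p_1'}{p_2-p_1}.
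\]
The term in parentheses equals $y(h_1-h_2)/u$. Since $\chi$ is decreasing, $h_1-h_2\le2h_1h_2u$, so this term is at most $p_1h_2$. Since $p'=(1-p)(1+h)$ and $h_2\le h_1$, the last term is at most $-p_1(1+h_1)$. The total is at most $p_1(h_2-h_1)\le0$, which proves the claim.

It follows that $U_1$ is a concave function of $\psi$. By \eqref{eq:U}, (T1) and (T2), $t=\nu^{-1/2}$ is a strictly increasing concave function of $1/N(\nu)$. Its inverse is therefore convex, which is (c).

\section{Proof of Lemma \ref{lem:rigid}}\label{app:rigid}

Let $B$ be the Euclidean unit ball, let $h_L$ be the support function of $L$, and let $S_m(K,\cdot)$ be the $m$-th area measure of $K$.

\emph{Step 1: The support of $S_m(K,\cdot)$.} We use a standard Hodge index argument. Fix $J$, and put $L=P_JC_n\subseteq C_n$, $D=L+C_n$, and $\phi=h_{C_n}-h_L\ge0$. By \eqref{eq:proj}, $V(P_IK[m],C_n[k])=V(K[m],L[k])$. So the hypothesis says that $V(K[m],C_n[k])=V(K[m],L[k])$. By monotonicity, all the numbers $V(K[m],L[i],C_n[k-i])$ are equal. Extending mixed volumes linearly to differences of support functions, we obtain the case $i=0$ of
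\begin{equation}\label{eq:vanish}
V(K[m],B[i],D[k-1-i],\phi)=0 .
\end{equation}
Suppose that \eqref{eq:vanish} holds for some $i\le k-2$, and let $Q(\cdot,\cdot)=V(K[m],B[i],D[k-2-i],\cdot,\cdot)$. The numbers $Q(\phi,L)$ and $Q(\phi,C_n)$ are nonnegative and have sum zero. So both vanish, and $Q(\phi,\phi)=0$. Also $Q(C_n,C_n)>0$, because $\dim K\ge m$. By the Aleksandrov-Fenchel inequality \cite[Section 7.6]{Sch}, $Q$ is negative semidefinite on the $Q$-orthogonal complement of $h_{C_n}$. The Cauchy-Schwarz inequality on this complement shows that $Q(\phi,\cdot)\equiv0$. In particular $Q(\phi,B)=0$, which is \eqref{eq:vanish} for $i+1$.

For $i=k-1$, equation \eqref{eq:vanish} says that $\int\phi\,dS_m(K,\cdot)=0$. Thus every $u$ in the support of $S_m(K,\cdot)$ satisfies $\max_{j\in J}|u_j|=\|u\|_\infty$ for all $J$. So at least $m+1$ coordinates of $u$ have maximal modulus. In other words, the support lies in the union of the normal cones $\cN(C_n,F)$ of the $m$-faces $F$ of $C_n$.

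\emph{Step 2: $K$ is a polytope.} The cones $\cN(C_n,F)$ are pointed and $k$-dimensional. Two distinct ones have the same span only if they are opposite, and then they meet only at $0$. Since $k\ge2$, a $k$-dimensional convex cone stays connected when $0$ is removed. So any such cone contained in their union lies in exactly one of them. This excludes $\dim K=m$, for then the support would be a whole $(k-1)$-dimensional great sphere. Goodey and Schneider \cite{GS} (see also \cite[Section 4.5]{Sch}) proved that if $\dim K\ge m+1$ and the support of $S_m(K,\cdot)$ is covered by finitely many $(n-m-1)$-dimensional great spheres, then $K$ is a polytope. Hence our $K$ is a polytope. The support then consists of the unit normal vectors at its $m$-faces. So each $m$-face $F'$ of $K$ determines a unique $m$-face $F$ of $C_n$, parallel to $F'$, with
\begin{equation}\label{eq:cones}
\cN(K,F')\subseteq\cN(C_n,F).
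\end{equation}

\emph{Step 3: The faces of $K$.} Let $T'$ be an $(m+1)$-face of $K$, possibly $K$ itself. Its normal cone has dimension $k-1\ge1$, so it contains a vector $u\ne0$ that exposes a face $T$ of $C_n$ with $\dim T\le m+1$. For every facet $F'$ of $T'$, \eqref{eq:cones} gives $F\subseteq T$. Since $T'$ has nonparallel facets, $T$ is an $(m+1)$-simplex parallel to $T'$. A vector in the relative interior of $\cN(K,F')$ exposes $F'$ in $T'$ and $F$ in $T$. Thus the outer facet normals of $T'$ are among those of the simplex $T$. It follows that $T'=cT+p$ with $c>0$, and that $F'=cF+p$ for each facet $F'$ of $T'$.

As $m\ge1$, the pair $(c,p)$ is the same for two $(m+1)$-faces of $K$ that share an $m$-face, and hence for all of them. After a homothety, every $(m+1)$-face of $K$ is therefore a face of $C_n$, and the vertices of $K$ are among the $\pm e_i$. Suppose that some $v=\pm e_j$ is not in $K$. Every $(m+1)$-face of $K$ has a facet $F$ that contains neither $e_j$ nor $-e_j$. The sum of $2v$ and the vertices of $F$ lies in $\cN(K,F)$ but not in $\cN(C_n,F)$, which contradicts \eqref{eq:cones}. So $K=C_n$.

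\section{Proof of Lemma \ref{lem:example}}\label{app:example}

The numbers $r_{J,j}$ do not change when $\lambda$ is rescaled, so take $\lambda=(1,1,\epsilon^2,\dots,\epsilon^2)$. Suppose that \eqref{eq:system} is solvable along a sequence $\epsilon\to0$. By averaging over permutations, we may assume that $a_1=a_2=a$, and that $a_j=2\epsilon\alpha/\sqrt\pi$ for $j\ge3$. Since $m\ge2$ and $k\ge3$, a set $J$ may contain none, one or both of the indices $1$ and $2$. Note that $\epsilon^{-1}\psi(\epsilon^2s)$ increases to $2\sqrt{s/\pi}$ as $\epsilon\downarrow0$.

If $J$ contains neither index, then $\lambda_I\to2$, and \eqref{eq:system} gives
\[
\alpha\to\frac{\Gamma(k/2)}{2\sqrt2\,\Gamma((k+1)/2)}.
\]
If $J$ contains both, then $\lambda_I=m\epsilon^2$. Rescaling $s$ shows that $r_{J,1}$ and $r_{J,2}$ tend to $1$, while the other $r_{J,j}$ stay bounded. Hence $a\to1/2$. If $J$ contains exactly one, then $\lambda_I\to1$, and in the limit \eqref{eq:system} becomes
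\begin{equation}\label{eq:limit}
\beta_{k+1}=\frac12+\frac{(k-1)\,\Gamma(k/2)^2}{2\sqrt2\,\Gamma((k+1)/2)^2}\,\beta_k,\qquad\text{where}\quad\beta_k=\int_0^\infty\frac{s^{k/2-1}e^{-s}}{\Gamma(k/2)}\,\psi(s)\,ds .
\end{equation}
The sequence $\beta_k$ is increasing and less than $1$, with $\beta_2=1/\sqrt2$ and $\beta_4=5/(4\sqrt2)$. For $k=3$, the right side of \eqref{eq:limit} is at least $\frac12+\frac\pi8>0.89>\beta_4$. For $k=4$, it equals $\frac12+\frac5{3\pi}>1$. For $k\ge5$, the bound $\Gamma(x+\frac12)^2\le x\,\Gamma(x)^2$ shows that it is at least $\frac12+\frac{5(k-1)}{8k}\ge1$. So \eqref{eq:limit} fails for every $k\ge3$, which completes the proof.

\end{document}
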